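\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\newcommand{\M}{\mathbb M}
\newcommand{\R}{\mathbb R}
\newcommand{\PC}{\mathcal P_C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Convergence and Escape of the Projected Gradient Method\\ on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Ferreira, Gon\c calves, Gonz\'alez and Louzeiro proved that accumulation points of the projected gradient method on a Hadamard manifold are stationary when the trial stepsizes are bounded away from zero. We show that nonsummable trial stepsizes suffice, and that this condition is sharp. For geodesically convex objectives of class $C^1$ we then prove a dichotomy: either the iterates have finite length and converge to a minimizer, or they leave every bounded set. No curvature bound, Lipschitz constant or Kurdyka--\L ojasiewicz inequality is needed. If minimizers exist, convergence holds whenever they form a bounded set or the curvature is constant. Under the usual complexity assumptions, the $O(1/\sqrt N)$ stationarity bound improves to $o(1/N)$ along convergent runs. Finally, we show that escape does occur. We construct a solvable convex problem with Lipschitz gradient, on a Hadamard manifold of bounded curvature, for which the distance from the iterates to the solution set tends to infinity. This happens from an open set of initial points for every range of stepsizes, however small.

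\medskip
\noindent{\bf Keywords:} Hadamard manifolds; projected gradient method; geodesic convexity; finite length; counterexample.

\section{Introduction}

Let $C$ be a nonempty closed geodesically convex subset of a finite-dimensional Hadamard manifold $\M$, and let $f:\M\to\R$ be of class $C^1$. This paper concerns the problem
\begin{equation}\label{eq:P}
\min\{f(p):\ p\in C\}.
\end{equation}
The projected gradient method computes $z_k=\PC(\exp_{p_k}(-t_k\grad f(p_k)))$, where $\PC$ is the metric projection. It then selects $p_{k+1}$ on the geodesic from $p_k$ to $z_k$ by an Armijo search that starts from a trial stepsize $\bar\lambda_k$.

The main theorem of Ferreira, Gon\c calves, Gonz\'alez and Louzeiro \cite{FGGL} states that all accumulation points are stationary if $\inf_k\bar\lambda_k>0$. They obtain convergence of the whole sequence for strictly convex objectives, where the minimizer is unique, and the bound $\min_{k\le N}d(p_k,z_k)=O(1/\sqrt N)$ for Lipschitz gradients. They ask whether the condition on $\bar\lambda_k$ can be relaxed, whether the sequence converges under weaker hypotheses, and whether the complexity bound can be sharpened.

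Two known results suggest that convexity and the existence of a minimizer should be enough for convergence. This is true in Euclidean space \cite{Iusem}, and it is true without constraints when the curvature is bounded below \cite{FLP}. Both proofs show that the distance to each minimizer is almost monotone. We show that the common extension of these two results is false, and we identify the statement that replaces it. Our contributions are as follows.

\begin{itemize}
\item For every $C^1$ objective, accumulation points are stationary as soon as $\sum_k\bar\lambda_k=\infty$. No summable sequence of trial stepsizes has this property (Theorem~\ref{th:stat} and Remark~\ref{rk:sharp}).

\item If $f$ is convex on $C$ and the iterates have an accumulation point, then they have finite length and converge (Theorem~\ref{th:main}). This holds on every Hadamard manifold and for arbitrary $t_k\in[t_{\min},t_{\max}]$, including safeguarded Barzilai--Borwein steps. Quasiconvex objectives are covered when the gradient at the accumulation point is nonzero. For solvable convex problems, accumulation points exist if the solution set is bounded or the curvature is constant (Corollary~\ref{cor:dich}).

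\item For convergent runs on convex problems, the complexity assumptions of \cite{FGGL} give the rate $o(1/N)$, both for the optimality gap and for $\min_{k<N}d(p_k,z_k)$ (Theorem~\ref{th:rate}).

\item The accumulation point hypothesis cannot be removed. There is a single smooth convex problem with minimizers, on a four-dimensional Hadamard manifold of bounded curvature, on which the method can diverge for every range of stepsizes (Theorem~\ref{th:escape}).
\end{itemize}

\noindent{\bf Related work.}
The analysis in \cite{FGGL} extends that of \cite{BFNZ} for hyperbolic space forms. Stationarity results for a retraction-based variant appear in \cite{XuWu}, and a proximal gradient method without Lipschitz assumptions is studied in \cite{BS}. Convergence of the iterates of projected or proximal schemes is known under strong convexity \cite{MRCP,BJJP} and under a Kurdyka--\L ojasiewicz inequality \cite{Feng}. Smooth convex functions need not satisfy such an inequality \cite{BP}. For merely convex problems, the closest result is due to Bergmann, Jasa, John and Pfeffer \cite{BJJP}. They prove $O(1/N)$ bounds on values and stationarity for the intrinsic proximal gradient method, assuming bounded curvature, Lipschitz smoothness and bounded sublevel sets. These bounds do not give convergence of the iterates.

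Our finite-length argument is inspired by the theory of self-contracted curves \cite{MP,DDDL,DDDR,ST}. B\"ohm and Daniilidis \cite{BD} applied that theory to the Euclidean proximal gradient method with short steps. In particular, the device of sorting directions into finitely many classes and telescoping within each class comes from that literature; see \cite[Theorem~3.5]{DDD}. Our iterates need not be self-contracted, so we prove the required estimate in full. The metric in our counterexample is modeled on the convex warping construction of Bishop and O'Neill \cite{BO}.

Section~\ref{sec:prel} collects geometric facts and proves a Euclidean length estimate. Section~\ref{sec:opt} treats first-order conditions. Section~\ref{sec:alg} contains the convergence and complexity analysis, Section~\ref{sec:ex} the counterexample, and Section~\ref{sec:concl} some closing comments.

\section{Preliminaries}\label{sec:prel}

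Throughout, $\M$ is a smooth Hadamard manifold of dimension $n$ with distance $d$, and $B(p,r)$ is the closed ball, which is compact and convex. Convexity always means geodesic convexity, and a function is quasiconvex if its sublevel sets are convex. We write $\|\cdot\|$ for Riemannian norms and $|\cdot|$ for Euclidean ones. The map $(p,q)\mapsto\log_pq:=\exp_p^{-1}q$ is smooth, and triangle comparison gives
\begin{equation}\label{eq:log}
\|\log_op-\log_oq\|\le d(p,q),\qquad o,p,q\in\M.
\end{equation}
Lipschitz continuity of $\grad f$ is defined through parallel transport. If it holds on $C$ with constant $L$, then (see \cite[Section~2]{FGGL})
\begin{equation}\label{eq:desc}
f(q)\le f(p)+\ip{\grad f(p)}{\log_pq}+\tfrac L2d^2(p,q),\qquad p,q\in C.
\end{equation}

\subsection{Metric Projection}

We use the following facts, for which we refer to \cite[Section~2.1]{FGGL}.

\begin{lemma}\label{le:proj}
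The projection $\PC$ is single-valued and nonexpansive. If $y\in\M$, $z=\PC(y)$ and $q\in C$, then
\[
\ip{\log_zy}{\log_zq}\le0\qquad\text{and}\qquad d^2(q,z)\le\ip{\log_qy}{\log_qz}.
\]
\end{lemma}

\subsection{A Euclidean Length Estimate}

The next definition describes a sequence in which each point is separated from all later ones by a hyperplane, up to a small error.

\begin{definition}
Let $c\in(0,1]$ and $\eta>0$, and let $J$ be a nonempty finite interval of integers. For $i\in J$ let $x_i,u_i\in\R^n$ and $h_i>0$, with $|u_i|\le1$. Put $H(i,j):=\sum_{i\le m<j}h_m$. These data form a \emph{$(c,\eta)$-chain} if, for all $i<j$ in $J$,
\begin{equation}\label{eq:chain}
|x_j-x_i|\le H(i,j),\qquad \ip{u_i}{x_j-x_i}\ge ch_i-\eta H(i,j).
\end{equation}
For a nonempty interval $I\subseteq J$ we set
\[
H(I):=\sum_{i\in I}h_i,\qquad D(I):=\max_{a,b\in I}\bigl\{\ip{u_b}{x_b-x_a}+ch_b\bigr\}.
\]
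\end{definition}

Note that $D$ is monotone under inclusion and that $D(I)\ge c\max_{i\in I}h_i$.

\begin{lemma}\label{le:chain}
For every $n\ge0$ and $c\in(0,1]$ there are $\eta,\sigma\in(0,c]$ such that every $(c,\eta)$-chain in $\R^n$ satisfies $D(J)\ge\sigma H(J)$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=0$ take $\eta=c/2$ and $\sigma=c$. Then \eqref{eq:chain} cannot hold with $j=i+1$, so $J$ is a singleton and the claim follows.

Let $n\ge1$, and let $\eta',\sigma'$ be the constants for dimension $n-1$. Set
\[
\varepsilon:=\tfrac12\min\{\eta',\sigma'\},\qquad \tau:=\sigma'/4,\qquad \theta:=\tau/(4n).
\]
Partition the ball $\{|w|\le2\}$ of $\R^n$ into finitely many cells of diameter at most $\theta\varepsilon$, and let $Q$ be their number. Put $\eta:=\min\{\eta'/2,\tau/(16Q)\}$. Consider a $(c,\eta)$-chain and write $D:=D(J)$.

\emph{Step 1: splitting the chain.}
Call an interval $I$ \emph{flat} if some unit vector $\nu$ satisfies $|\ip{u_i}{\nu}|\le\varepsilon$ for all $i\in I$. For such an interval, projecting all vectors onto $\nu^\perp$ changes each $\ip{u_i}{x_j-x_i}$, $i,j\in I$, by at most $\varepsilon|x_j-x_i|$. The projected data therefore form a $(c,\eta')$-chain in dimension $n-1$, and
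\[
D(I)\ge(\sigma'-\varepsilon)H(I)\ge2\tau H(I).
\]
Split $J$ from left to right into intervals $I_1,\dots,I_r$, ending each one as soon as it is not flat or $J$ is exhausted. Then $I_1,\dots,I_{r-1}$ are not flat, and each $I_m$ becomes flat or empty when its last index is deleted. Either that index or the remaining ones carry at least half of $H_m:=H(I_m)$. Since $c\ge2\tau$, in both cases
\begin{equation}\label{eq:Hm}
\tau H_m\le D(I_m)\le D,\qquad m=1,\dots,r.
\end{equation}

\emph{Step 2: a direction for each interval.}
Fix $m<r$. Let $a_m,b_m\in I_m$ attain $D(I_m)$, and let $s_m:=\min I_m$. For $j\in J$ with $j>\max I_m$, write $\xi:=x_j-x_{a_m}$ and $E:=\eta H(s_m,j)$. By \eqref{eq:chain} and \eqref{eq:Hm},
\begin{equation}\label{eq:two}
\ip{u_{b_m}}{\xi}\ge\tau H_m-E,\qquad \ip{u_i}{\xi}\ge-H_m-E\quad(i\in I_m).
\end{equation}
Since $I_m$ is not flat, its vectors $u_i$ span $\R^n$. Choose $i_1,\dots,i_n\in I_m$ to maximize $|\det(u_{i_1},\dots,u_{i_n})|$. By Cramer's rule, every $u_i$ with $i\in I_m$ is a combination of these vectors with coefficients in $[-1,1]$. Hence
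\[
\sum_{l=1}^n|\ip{u_{i_l}}{\xi}|\ge\max_{i\in I_m}|\ip{u_i}{\xi}|\ge\varepsilon|\xi|.
\]
Together with \eqref{eq:two}, this gives $\sum_l\ip{u_{i_l}}{\xi}\ge\varepsilon|\xi|-2n(H_m+E)$. Thus the vector $w_m:=u_{b_m}+\theta\sum_lu_{i_l}$, which does not depend on $j$, satisfies
\begin{equation}\label{eq:wm}
\ip{w_m}{x_j-x_{a_m}}\ge\tfrac\tau2H_m+\theta\varepsilon|x_j-x_{a_m}|-2\eta H(s_m,j).
\end{equation}
It is a nonnegative combination of the $u_i$, $i\in I_m$, with total weight at most $2$.

\emph{Step 3: telescoping.}
Let $m_1<\dots<m_\kappa$ be the indices $m<r$ for which $w_m$ lies in a given cell, and put $w:=w_{m_\kappa}$. For $l<\kappa$ we have $|w-w_{m_l}|\le\theta\varepsilon$, so \eqref{eq:wm} yields
\[
\ip{w}{x_{a_{m_{l+1}}}-x_{a_{m_l}}}\ge\tfrac\tau2H_{m_l}-2\eta H(s_{m_l},a_{m_{l+1}}).
\]
Each index belongs to at most two of the intervals $[s_{m_l},a_{m_{l+1}})$. Summing over $l$ gives
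\[
\frac\tau2\sum_{l<\kappa}H_{m_l}\le\ip{w}{x_{a_{m_\kappa}}-x_{a_{m_1}}}+4\eta H(J).
\]
For $i\in I_{m_\kappa}$, the definition of $D$ and \eqref{eq:Hm} imply
\[
\ip{u_i}{x_{a_{m_\kappa}}-x_{a_{m_1}}}\le H_{m_\kappa}+\ip{u_i}{x_i-x_{a_{m_1}}}\le 2D/\tau.
\]
The inner product with $w$ above is therefore at most $4D/\tau$. Using \eqref{eq:Hm} for $m_\kappa$ and the choice of $\eta$, we obtain $\sum_{l\le\kappa}H_{m_l}\le9D/\tau^2+H(J)/(2Q)$. Summing over the cells and adding $H_r\le D/\tau$ gives $H(J)\le10QD/\tau^2+H(J)/2$. The claim follows with $\sigma:=\tau^2/(20Q)$.
\end{proof}

\section{Constrained Optimization on Hadamard Manifolds}\label{sec:opt}

Let $f^*$ be the optimal value of \eqref{eq:P} and $\Omega^*$ its solution set, which may be empty. A point $p\in C$ is \emph{stationary} if $\ip{\grad f(p)}{\log_pq}\ge0$ for all $q\in C$. When $f$ is convex on $C$, the stationary points are exactly the minimizers. For $p\in C$ and $t>0$ define the continuous maps
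\[
v(p,t):=\log_p\PC\bigl(\exp_p(-t\grad f(p))\bigr),\qquad \delta(p,t):=-\ip{\grad f(p)}{v(p,t)}.
\]
The second inequality of Lemma~\ref{le:proj} gives
\begin{equation}\label{eq:vd}
\|v(p,t)\|^2\le t\,\delta(p,t).
\end{equation}
By \eqref{eq:vd} and the first inequality of that lemma, for each $t>0$ the point $p$ is stationary if and only if $v(p,t)=0$.

Our proof of finite length uses convexity only through the following local inequality.

\begin{lemma}\label{le:cvx}
Let $\bar p\in C$, and assume one of the following:
\begin{itemize}
\item[(a)] $f$ is convex on $C$;
\item[(b)] $f$ is quasiconvex on $\M$ and $\grad f(\bar p)\ne0$.
\end{itemize}
Then there are $\mu,R_0\in(0,1]$ such that
\[
\mu\,(f(p)-f(q))\le-\ip{\grad f(p)}{\log_pq}
\]
for all $p,q\in C\cap B(\bar p,R_0)$ with $f(q)\le f(p)$.
\end{lemma}

\begin{proof}
In case (a) take $\mu=R_0=1$. In case (b) put $G:=\|\grad f(\bar p)\|$ and $\nu:=\grad f(\bar p)/G$. Consider the derivatives in the direction $\nu$ of
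\[
\xi\mapsto f(\exp_{\bar p}\xi)\qquad\text{and}\qquad\xi\mapsto\ip{\grad f(p)}{\log_p\exp_{\bar p}\xi}.
\]
Both are continuous in $(p,\xi)$ and equal $G$ at $(\bar p,0)$, so both lie in $[G/2,2G]$ nearby. For $p,q$ close to $\bar p$ with $\Delta:=f(p)-f(q)\ge0$, set $q':=\exp_{\bar p}(\log_{\bar p}q+\Delta\nu/(2G))$. Then $f(q')\le f(p)$, and quasiconvexity gives
\[
0\ge\ip{\grad f(p)}{\log_pq'}\ge\ip{\grad f(p)}{\log_pq}+\Delta/4.\qedhere
\]
\end{proof}

\section{Projected Gradient Method on Hadamard Manifolds}\label{sec:alg}

We study the backtracking method of \cite[Algorithm~2]{FGGL} without modification.

\begin{algorithm}\label{alg}
Fix $\rho,\beta\in(0,1)$, $0<t_{\min}\le t_{\max}$ and $p_0\in C$. For $k=0,1,\dots$:
\begin{enumerate}
\item Pick $t_k\in[t_{\min},t_{\max}]$. Set $y_k:=\exp_{p_k}(-t_k\grad f(p_k))$ and $z_k:=\PC(y_k)$. Stop if $z_k=p_k$.
\item Set $v_k:=\log_{p_k}z_k$ and $\delta_k:=-\ip{\grad f(p_k)}{v_k}$. Pick $\bar\lambda_k\in(0,1]$, and let $\lambda_k$ be the largest $\lambda\in\{\bar\lambda_k,\beta\bar\lambda_k,\beta^2\bar\lambda_k,\dots\}$ such that
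\begin{equation}\label{eq:arm}
f(\exp_{p_k}(\lambda v_k))\le f(p_k)-\rho\lambda\delta_k.
\end{equation}
\item Set $p_{k+1}:=\exp_{p_k}(\lambda_kv_k)$.
\end{enumerate}
\end{algorithm}

The algorithm stops only at a stationary point, so in this section we consider infinite runs. Then $\delta_k>0$ by \eqref{eq:vd}, the line search is finite, $p_k\in C$, and
\begin{equation}\label{eq:basic}
\|v_k\|^2\le t_k\delta_k,\qquad f(p_k)-f(p_{k+1})\ge\rho\lambda_k\delta_k,\qquad d(p_k,p_{k+1})=\lambda_k\|v_k\|.
\end{equation}
In particular, if $\bar p$ is an accumulation point, then
\begin{equation}\label{eq:sum}
f(p_k)\downarrow f(\bar p)\qquad\text{and}\qquad\sum_k\lambda_k\delta_k<\infty.
\end{equation}
We refer to three assumptions. The first two are those of \cite{FGGL}, and the third weakens the second.
\begin{itemize}
\item[\bf(A1)] $\grad f$ is Lipschitz continuous on $C$ with constant $L>0$.
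\item[\bf(A2)] $\inf_k\bar\lambda_k>0$.
\item[\bf(A3)] $\sum_k\bar\lambda_k=\infty$.
\end{itemize}

If \eqref{eq:arm} holds for all $\lambda\in(0,\lambda^\circ]$, where $\lambda^\circ\le1$, then
\begin{equation}\label{eq:lam}
\lambda_k\ge\min\{\bar\lambda_k,\beta\lambda^\circ\}\ge\beta\lambda^\circ\bar\lambda_k.
\end{equation}

\begin{remark}\label{rk:const}
Under (A1), inequalities \eqref{eq:desc} and \eqref{eq:vd} allow the choice $\lambda^\circ=\min\{1,2(1-\rho)/(Lt_{\max})\}$. Hence the constant-stepsize method $p_{k+1}=\PC(\exp_{p_k}(-\alpha\grad f(p_k)))$, with $0<\alpha<2/L$, is the instance of Algorithm~\ref{alg} with $t_{\min}=t_{\max}=\alpha$, $\bar\lambda_k=1$ and $\rho=1-\alpha L/2$. Everything below applies to it.
\end{remark}

\subsection{Stationarity of Accumulation Points}

The first result needs no convexity of $f$.

\begin{theorem}\label{th:stat}
Under \textup{(A3)}, every accumulation point of $\{p_k\}$ is stationary.
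\end{theorem}

\begin{proof}
Suppose that an accumulation point $\bar p$ is not stationary, so that $\delta(\bar p,t)>0$ for all $t>0$. There are $r,a,V>0$ such that $\delta\ge a$ and $\|v\|\le V$ on the compact set $Z:=(C\cap B(\bar p,r))\times[t_{\min},t_{\max}]$. The derivative $\partial_\lambda f(\exp_p(\lambda v(p,t)))$ is uniformly continuous on $Z\times[0,1]$ and equals $-\delta(p,t)$ at $\lambda=0$. It is therefore at most $-\rho\,\delta(p,t)$ on $Z\times[0,\lambda^\circ]$ for some $\lambda^\circ\in(0,1]$. So \eqref{eq:lam} holds for all $k$ in $\mathcal K:=\{k:p_k\in B(\bar p,r)\}$.

By \eqref{eq:sum}, $\sum_{k\in\mathcal K}\lambda_k<\infty$. Choose $m$ with $d(p_m,\bar p)\le r/2$ and $V\sum_{k\in\mathcal K,\,k\ge m}\lambda_k\le r/2$. Since $d(p_k,p_{k+1})\le V\lambda_k$ for $k\in\mathcal K$, induction shows that every $k\ge m$ lies in $\mathcal K$. Now \eqref{eq:lam} gives $\sum_k\bar\lambda_k<\infty$, contrary to (A3).
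\end{proof}

\begin{remark}\label{rk:sharp}
Condition (A3) is sharp. Given any summable sequence $\{\bar\lambda_k\}$, take $\M=\R$, $C=[0,\infty)$, $f(p)=p$ and $p_0>t_{\max}\sum_k\bar\lambda_k$. The iterates converge to a positive number, which is not stationary.
\end{remark}

\subsection{Convergence of the Whole Sequence}

Fix $\bar p\in C$, identify $T_{\bar p}\M$ isometrically with $\R^n$, and write $\hat q:=\log_{\bar p}q$. We first express the projection inequality in these coordinates. The important feature is that the nonlinear term carries the same factor $\sqrt{\delta_k}$ as the linear one.

\begin{lemma}\label{le:loc}
There is $A\ge1$ with the following property. Whenever $p_k\in B(\bar p,1)$, there is $w_k\in\R^n$ with $|w_k|\le A\sqrt{\delta_k}$ such that, for all $q\in C\cap B(\bar p,1)$,
\[
-\ip{\grad f(p_k)}{\log_{p_k}q}\le A\delta_k+\ip{w_k}{\hat q-\hat p_k}+A\sqrt{\delta_k}\,|\hat q-\hat p_k|^2.
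\]
\end{lemma}

\begin{proof}
We have $d(p_k,z_k)\le d(p_k,y_k)\le t_{\max}\|\grad f(p_k)\|$. Hence, for the indices in question, $p_k$, $y_k$ and $z_k$ lie in a fixed ball $B(\bar p,R')$ with $R'\ge1$. Define
\[
\Phi(p,y,\xi):=\ip{\log_py}{\log_p\exp_{\bar p}\xi},\qquad \chi_k(\xi):=\Phi(p_k,y_k,\xi)-\Phi(z_k,y_k,\xi).
\]
The function $\Phi$ is smooth. By the mean value inequality along the geodesic from $p_k$ to $z_k$, the gradient and Hessian of $\chi_k$ have norm at most $A_0\|v_k\|$ on $\{|\xi|\le R'\}$, with $A_0$ independent of $k$. Since $\chi_k(\hat z_k)=t_k\delta_k$, it follows from \eqref{eq:log} and \eqref{eq:basic} that
\[
\chi_k(\hat p_k)\le t_k\delta_k+A_0\|v_k\|^2\le(1+A_0)t_k\delta_k.
\]
For $q\in C\cap B(\bar p,1)$, Lemma~\ref{le:proj} gives $\Phi(z_k,y_k,\hat q)\le0$. By Taylor's formula,
\[
-t_k\ip{\grad f(p_k)}{\log_{p_k}q}\le\chi_k(\hat q)\le\chi_k(\hat p_k)+\ip{\nabla\chi_k(\hat p_k)}{\hat q-\hat p_k}+A_0\|v_k\|\,|\hat q-\hat p_k|^2.
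\]
Divide by $t_k$, set $w_k:=\nabla\chi_k(\hat p_k)/t_k$, and use $\|v_k\|/t_k\le\sqrt{\delta_k/t_{\min}}$.
\end{proof}

The decrease of $f$ in a single step need not exceed the error $A\delta_k$. We therefore group the steps into blocks that achieve a larger decrease and still have controlled length.

\begin{lemma}\label{le:blocks}
Suppose that $\sum_k\lambda_k\delta_k<\infty$ and $\sum_kd(p_k,p_{k+1})=\infty$. Let $K\ge1$ and $\Theta:=4\sqrt{t_{\max}(4K+1)}$. There are indices $k_0<k_1<\cdots$ and positive numbers $r_i\to0$ such that
\[
\delta_{k_i}\le\frac{r_i^2}{K},\qquad f(p_{k_i})-f(p_{k_{i+1}})\ge\rho r_i^2,\qquad\sum_{k=k_i}^{k_{i+1}-1}d(p_k,p_{k+1})\le\Theta r_i.
\]
\end{lemma}

\begin{proof}
Put $m_0:=0$. Given $m_l$, set $a_k:=\sum_{m_l\le j<k}\lambda_j\delta_j$, and let $m_{l+1}$ be the first $k>m_l$ with $4K\delta_k\le a_k$, or $\infty$ if there is none. For $m_l\le k<m_{l+1}$ we have $a_{k+1}\le a_k+\delta_k\le(4K+1)\delta_k$. Hence, by \eqref{eq:basic},
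\[
d(p_k,p_{k+1})\le\sqrt{t_{\max}}\,\frac{a_{k+1}-a_k}{\sqrt{\delta_k}}\le\frac\Theta4\,\frac{a_{k+1}-a_k}{\sqrt{a_{k+1}}}\le\frac\Theta2\bigl(\sqrt{a_{k+1}}-\sqrt{a_k}\bigr).
\]
The $a_k$ are bounded and the total length is infinite, so $m_{l+1}$ is finite. With $E_l:=\sum_{m_l\le j<m_{l+1}}\lambda_j\delta_j$ we obtain
\[
\sum_{k=m_l}^{m_{l+1}-1}d(p_k,p_{k+1})\le\frac\Theta2\sqrt{E_l},\qquad\delta_{m_{l+1}}\le\frac{E_l}{4K},\qquad E_l\to0.
\]
Infinitely many $l\ge1$ satisfy $E_l\ge E_{l-1}/4$, since otherwise $\sum_l\sqrt{E_l}$, and with it the total length, would be finite. List these indices as $l_0<l_1<\cdots$, and set $k_i:=m_{l_i}$ and $r_i:=\sqrt{E_{l_i}}$. Then $\delta_{k_i}\le E_{l_i-1}/(4K)\le r_i^2/K$. The second claim follows from \eqref{eq:basic}. The third holds because $\sqrt{E_l}\le2^{l_i-l}r_i$ for $l_i\le l<l_{i+1}$.
\end{proof}

We can now prove the main convergence theorem.

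\begin{theorem}\label{th:main}
Let $\bar p$ be an accumulation point of the sequence generated by Algorithm~\ref{alg}. Assume that $f$ is convex on $C$, or that $f$ is quasiconvex on $\M$ and $\grad f(\bar p)\neq0$. Then
\[
\sum_{k=0}^\infty d(p_k,p_{k+1})<\infty\qquad\text{and}\qquad p_k\to\bar p.
\]
If \textup{(A3)} holds, then $\bar p$ is stationary, and in the convex case $\bar p\in\Omega^*$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:stat} it suffices to prove that the length is finite. Suppose it is not. Take $\mu,R_0$ from Lemma~\ref{le:cvx} and $A,w_k$ from Lemma~\ref{le:loc}. By \eqref{eq:sum}, Lemma~\ref{le:blocks} applies with $K:=\max\{A^2,2A/(\mu\rho)\}$. Let $\eta,\sigma$ be given by Lemma~\ref{le:chain} for $c:=\min\{1,\mu\rho/(2\Theta)\}$. Decreasing $\eta$ preserves that lemma, so we may assume $\eta\le\sigma/2$. Put $R:=\min\{R_0,\eta/2\}$, $B:=B(\bar p,R)$ and $h_i:=\Theta r_i$.

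For $p_{k_i}\in B$ set $x_i:=\hat p_{k_i}$ and $u_i:=w_{k_i}/r_i$. The choice of $K$ gives $A\sqrt{\delta_{k_i}}\le r_i$ and $A\delta_{k_i}\le\mu\rho r_i^2/2$. In particular $|u_i|\le1$. If $q\in C\cap B$ and $f(q)\le f(p_{k_{i+1}})$, then Lemmas~\ref{le:cvx}, \ref{le:loc} and~\ref{le:blocks} give
\[
\mu\rho r_i^2\le\mu\bigl(f(p_{k_i})-f(q)\bigr)\le\tfrac12\mu\rho r_i^2+r_i\ip{u_i}{\hat q-x_i}+r_i|\hat q-x_i|^2.
\]
Since $|\hat q-x_i|\le2R\le\eta$, we conclude that for all such $q$
\begin{equation}\label{eq:cut}
\ip{u_i}{\hat q-x_i}\ge ch_i-\eta|\hat q-x_i|.
\end{equation}

Let $J$ be a finite interval with $p_{k_i}\in B$ for all $i\in J$. For $i<j$ in $J$, inequality \eqref{eq:log} gives $|x_j-x_i|\le H(i,j)$, and \eqref{eq:cut} applies to $q=p_{k_j}$. So $(x_i,u_i,h_i)_{i\in J}$ is a $(c,\eta)$-chain. Let $a,b\in J$ attain $D(J)$, and put
\[
S:=\{q\in C\cap B:\ f(q)\le f(\bar p)\}.
\]
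For $q\in S$, inequality \eqref{eq:cut} with $i=b$ and Lemma~\ref{le:chain} yield
\[
|\hat q-x_a|\ge\ip{u_b}{\hat q-x_a}\ge D(J)-\eta|\hat q-x_b|\ge\sigma H(J)-\eta\bigl(|\hat q-x_a|+H(J)\bigr).
\]
Using $\eta\le\sigma/2\le1$ and \eqref{eq:log}, we obtain
\begin{equation}\label{eq:trap}
H(J)\le\frac4\sigma\max_{i\in J}d(p_{k_i},S).
\end{equation}

Every accumulation point of $\{p_k\}$ in $B$ has value $f(\bar p)$ and so belongs to $S$. As $B$ is compact, there is $\bar k$ such that $d(p_k,S)\le\sigma R/8$ whenever $k\ge\bar k$ and $p_k\in B$. Moreover, $\bar p$ is an accumulation point of $\{p_{k_i}\}$, because the block lengths are at most $h_i\to0$. Choose $i_0$ with $k_{i_0}\ge\bar k$ and $d(p_{k_{i_0}},\bar p)\le R/2$.

If $p_{k_i}\in B$ for $i_0\le i\le j$, then \eqref{eq:trap} gives $\sum_{i=i_0}^jh_i\le R/2$, and hence $p_{k_{j+1}}\in B$. By induction, $\sum_{i\ge i_0}h_i\le R/2$. The length is therefore finite, a contradiction.
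\end{proof}

\begin{corollary}\label{cor:dich}
Let $f$ be convex on $C$ and assume \textup{(A3)}. Then either $\{p_k\}$ has finite length and converges to a point of $\Omega^*$, or $d(p_k,p_0)\to\infty$. The first alternative holds if $\Omega^*\neq\varnothing$ and either
\begin{itemize}
\item[(i)] $\Omega^*$ is bounded, or
\item[(ii)] $\M$ has constant curvature.
\end{itemize}
\end{corollary}

\begin{proof}
The dichotomy follows from Theorem~\ref{th:main}. It remains to show that $\{p_k\}$ is bounded in cases (i) and (ii). Fix $q\in\Omega^*$.

(i) Choose $r>1$ with $\Omega^*\subseteq B(q,r-1)$. By compactness, there is $a>0$ such that $f\ge f^*+a$ at all points of $C$ at distance $r$ from $q$. Convexity gives $f(p)\ge f^*+a\,d(p,q)/r$ for $p\in C\setminus B(q,r)$. Since $f(p_k)\le f(p_0)$, the sequence is bounded.

(ii) If the curvature is $-\kappa^2<0$, put $V:=\kappa^{-2}\ln\cosh(\kappa d)$. If it is zero, put $V:=d^2/2$, as in the classical argument \cite{Iusem}. In both cases $V$ is convex in each variable. We have $\ip{\log_{p_k}y_k}{\log_{p_k}q}\ge0$ by convexity of $f$, and $\ip{\log_{z_k}y_k}{\log_{z_k}q}\le0$ by Lemma~\ref{le:proj}. The law of cosines then gives
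\[
V(y_k,z_k)+V(z_k,q)\le V(y_k,q)\le V(y_k,p_k)+V(p_k,q).
\]
The gradient of $V(y_k,\cdot)$ at $p_k$ is $\vartheta_kt_k\grad f(p_k)$ for some $\vartheta_k\in(0,1]$. Hence $V(y_k,z_k)\ge V(y_k,p_k)-t_k\delta_k$, and so $V(z_k,q)\le V(p_k,q)+t_k\delta_k$. By convexity of $V(\cdot,q)$ and \eqref{eq:basic},
\[
V(p_{k+1},q)\le V(p_k,q)+t_k\lambda_k\delta_k\le V(p_k,q)+\frac{t_{\max}}\rho\bigl(f(p_k)-f(p_{k+1})\bigr).
\]
Summing over $k$ shows that $V(p_k,q)$ is bounded.
\end{proof}

\subsection{Complexity Analysis}

Write $\Lambda_N:=\sum_{k<N}\lambda_k$. The first assertion below requires no Lipschitz condition.

\begin{theorem}\label{th:rate}
Let $f$ be convex on $C$, assume \textup{(A3)}, and suppose that $\{p_k\}$ has an accumulation point. Then
\[
\Lambda_N\bigl(f(p_N)-f^*\bigr)\to0\qquad\text{and}\qquad\Lambda_N\min_{k<N}d(p_k,z_k)\to0.
\]
In particular, under \textup{(A1)} and \textup{(A2)}, both $f(p_N)-f^*$ and $\min_{k<N}d(p_k,z_k)$ are $o(1/N)$.
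\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, $p_k\to\bar p\in\Omega^*$. Since $v$ is continuous and $v(\bar p,\cdot)=0$, we have $\|v_k\|\to0$ and $\delta_k\to0$. Let $m_N:=\min_{k<N}\|v_k\|$. For $j<N$,
\[
\Lambda_Nm_N\le\Lambda_jm_N+\sum_{k\ge j}d(p_k,p_{k+1}).
\]
Letting $N\to\infty$ and then $j\to\infty$ proves the second limit.

The first limit is clear if $\Lambda_N$ is bounded, so assume $\Lambda_N\to\infty$. Put $\Delta_k:=f(p_k)-f^*>0$. For large $k$, convexity and Lemma~\ref{le:loc} with $q=\bar p$ give $\Delta_k\le A\sqrt{\delta_k}\,(\sqrt{\delta_k}+2d(p_k,\bar p))$. Thus $\delta_k/\Delta_k^2\to\infty$. By \eqref{eq:basic},
\[
\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\ge\rho\lambda_k\frac{\delta_k}{\Delta_k^2},
\]
and summation gives $1/(\Lambda_N\Delta_N)\to\infty$. Finally, (A1), (A2), \eqref{eq:lam} and Remark~\ref{rk:const} imply $\inf_k\lambda_k>0$.
\end{proof}

\section{A Convex Problem with Escaping Iterates}\label{sec:ex}

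We now show that the second alternative of Corollary~\ref{cor:dich} occurs for a solvable problem.

\begin{theorem}\label{th:escape}
There exist a four-dimensional Hadamard manifold $\M$ with bounded sectional curvature, a $C^\infty$ function $f$ that is convex on $\M$ and has bounded, Lipschitz continuous gradient on $\M$, and a closed convex set $C$, such that $\Omega^*\ne\varnothing$ and the following holds. For all $0<t_{\min}\le t_{\max}$, the set $C$ contains a nonempty open subset of $\M$ from which every run of Algorithm~\ref{alg} is infinite and, under \textup{(A3)}, satisfies
\[
d(p_k,\Omega^*)\to\infty.
\]
This includes the constant-stepsize method for every $\alpha\in(0,2/L)$.
\end{theorem}

The idea is as follows. The set $C$ lies in a region where the metric is the product of a hyperbolic plane and a Euclidean plane. Gradient steps leave that region, and outside it the hyperbolic factor is stretched unevenly. The projection then deflects the iterates slightly, and always to the same side.

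\subsection{The Manifold}

Let $\mathbb H:=\{x\in\R^2:x_2>0\}$ carry the hyperbolic metric $|dx|^2/x_2^2$. In this section $\nabla$ denotes Euclidean differentiation. Put
\[
Y:=\{s\in\R^2:\ s_1\ge s_2^2\},\qquad u(s):=\int_0^{\dist(s,Y)}e^{-1/r}\,dr.
\]
The function $u$ is convex and vanishes exactly on $Y$. The signed distance to the parabola $\partial Y$ is smooth on a neighborhood of the closure of $\R^2\setminus Y$, and its Hessian has norm at most $2$ on that closure. Hence $u$ is $C^\infty$, with bounded first and second derivatives. Let $\M:=\mathbb H\times\R^2$ carry the metric
\begin{equation}\label{eq:metric}
g:=\frac{e^{4u(s)}(dx_1+dx_2)^2+e^{2u(s)}(dx_2-dx_1)^2}{2x_2^2}+ds_1^2+ds_2^2.
\end{equation}

\begin{lemma}\label{le:mfd}
$\M$ is a Hadamard manifold with bounded sectional curvature.
\end{lemma}

\begin{proof}
The manifold is simply connected, and it is complete because $g$ dominates the product metric. In the coordinates
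\[
\xi_1=\frac{x_1+x_2}{\sqrt2},\qquad\xi_2=\frac{x_2-x_1}{\sqrt2},\qquad(\xi_3,\xi_4)=s,
\]
we have $g=\sum_ib_i^2d\xi_i^2$ with $b_1=e^{2u}/x_2$, $b_2=e^u/x_2$ and $b_3=b_4=1$. Let $e_i:=b_i^{-1}\partial_i$. Let $\mathcal R$ be the curvature form on bivectors, with the sign for which $\mathcal R(X\wedge Z,X\wedge Z)$ is minus the sectional curvature when $X,Z$ are orthonormal.

We use the classical formulas for orthogonal coordinates \cite{Eis}. Components with four distinct indices vanish, and for distinct $i,j,l$,
\begin{align*}
\mathcal R(e_j\wedge e_i,e_l\wedge e_i)&=\frac{\partial_j\partial_lb_i-\partial_jb_i\,\partial_l\ln b_j-\partial_lb_i\,\partial_j\ln b_l}{b_ib_jb_l},\\
\mathcal R(e_j\wedge e_i,e_j\wedge e_i)&=\frac1{b_ib_j}\Bigl[\partial_i\Bigl(\frac{\partial_ib_j}{b_i}\Bigr)+\partial_j\Bigl(\frac{\partial_jb_i}{b_j}\Bigr)+\sum_{m\ne i,j}\frac{\partial_mb_i\,\partial_mb_j}{b_m^2}\Bigr].
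\end{align*}
Put $n_1:=e^{-2u}/\sqrt2$ and $n_2:=e^{-u}/\sqrt2$. For $a$ in the span of $e_3,e_4$, write $u_a:=\ip{\nabla u}{a}$ and $u_{aa}:=\nabla^2u(a,a)\ge0$. The formulas give
\begin{gather*}
\mathcal R(a\wedge e_1,a\wedge e_1)=2u_{aa}+4u_a^2,\qquad\mathcal R(a\wedge e_2,a\wedge e_2)=u_{aa}+u_a^2,\\
\mathcal R(e_1\wedge e_2,a\wedge e_1)=n_2u_a,\qquad\mathcal R(e_1\wedge e_2,a\wedge e_2)=n_1u_a,\\
\mathcal R(e_1\wedge e_2,e_1\wedge e_2)=n_1^2+n_2^2+2|\nabla u|^2,
\end{gather*}
while $\mathcal R(a\wedge e_1,a'\wedge e_2)=0$ and $\mathcal R(e_3\wedge e_4,\cdot)=0$. A general bivector has the form $\omega=a\wedge e_1+a'\wedge e_2+c\,e_1\wedge e_2+c'e_3\wedge e_4$, and
\[
\mathcal R(\omega,\omega)=2u_{aa}+u_{a'a'}+3u_a^2+(u_a+cn_2)^2+(u_{a'}+cn_1)^2+2c^2|\nabla u|^2.
\]
This is nonnegative, and it is uniformly bounded on unit bivectors.
\end{proof}

We record three further properties of \eqref{eq:metric}. Translations in $x_1$ are isometries. Straight lines in the planes $\{x\}\times\R^2$ are geodesics, since $g\ge|ds|^2$. Finally, $u$ and $\nabla u$ vanish on $Y$, so the Christoffel symbols on $\mathbb H\times Y$ are those of the product metric. Consequently, the geodesic between two points of $\mathbb H\times Y$ is the product geodesic, which stays in $\mathbb H\times Y$.

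\subsection{The Objective and the Feasible Set}

Define
\[
f(x,s):=\psi(s):=\sqrt{1+2s_1^2+s_2^2},\qquad s^*:=(1,1),\qquad\nu:=\nabla\psi(s^*)=(1,\tfrac12).
\]
With $W(w):=e^{-(1+w)^2}$, let
\[
\phi(x):=\frac{x_1}{x_2}\,W\Bigl(\frac{|x|^2}{x_1}\Bigr)\ \text{ if }x_1>0,\qquad\phi(x):=0\ \text{ if }x_1\le0,
\]
and set
\[
C:=\{(x,s)\in\mathbb H\times Y:\ \phi(x)\le\ip{\nu}{s-s^*}\}.
\]

\begin{lemma}\label{le:prob}
The function $f$ is convex on $\M$, with bounded and Lipschitz continuous gradient. The set $C$ is closed and convex, $f^*=2$, and $\Omega^*=\{x_1\le0\}\times\{s^*\}$.
\end{lemma}

\begin{proof}
The function $\psi$ is strictly convex and coercive, with bounded first and second derivatives. In the frame $e_1,\dots,e_4$, the Riemannian Hessian of $f$ is block diagonal, with blocks $2\ip{\nabla\psi}{\nabla u}$, $\ip{\nabla\psi}{\nabla u}$ and $\nabla^2\psi$. It is therefore bounded, and $f$ is convex provided that $\ip{\nabla\psi}{\nabla u}\ge0$.

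This inequality is trivial on $Y$. Let $s\notin Y$ have nearest point $\bar s=(\bar s_2^2,\bar s_2)$ in $Y$, and put $T:=\operatorname{diag}(2,1)$. The vectors $\nabla\psi(s)$ and $\nabla u(s)$ are positive multiples of $Ts$ and $s-\bar s$. The latter is parallel to $(-1,2\bar s_2)$, which is orthogonal to $T\bar s$. Hence $\ip{Ts}{s-\bar s}=\ip{T(s-\bar s)}{s-\bar s}\ge0$.

On $[0,\infty)$ we have $W''>0$ and $W(w)=\int_0^\infty W''(r)(r-w)_+\,dr$. Therefore
\[
\phi(x)=\int_0^\infty W''(r)\,\frac{(rx_1-|x|^2)_+}{x_2}\,dr=\int_0^\infty rW''(r)\sinh d_{\mathbb H}(x,\Pi_r)\,dr,
\]
where $\Pi_r:=\{x\in\mathbb H:|x|^2\ge rx_1\}$ is a hyperbolic half-plane. The distance to a convex set is convex, so $\phi$ is convex and continuous on $\mathbb H$. Thus $C$ is closed and convex. On $C$ we have
\begin{equation}\label{eq:flow}
f(x,s)\ge2+\ip{\nu}{s-s^*}\ge2+\phi(x)\ge2,
\end{equation}
with equality throughout exactly when $s=s^*$ and $x_1\le0$.
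\end{proof}

As $x_1\to\infty$ and $x_2\to1$, differentiation gives $\partial_{x_1}\ln\phi=-2x_1+O(1)$ and $\partial_{x_2}\ln\phi=O(1)$. Hence
\begin{equation}\label{eq:dir}
\frac{\nabla\phi(x)}{|\nabla\phi(x)|}\to(-1,0)\qquad\text{as }x_1\to\infty,\ x_2\to1.
\end{equation}

\subsection{An Invariant Region}

For $\varepsilon>0$ let
\[
\Sigma_\varepsilon:=\{(x,s)\in C:\ x_1>1,\ x_2<1,\ f(x,s)<2+\varepsilon\}.
\]
If $r>0$ is small and $x_1$ is then taken large, $((x_1,\frac12),(1+r,1))$ is an interior point of $\Sigma_\varepsilon$ in $\M$.

\begin{lemma}\label{le:inv}
Given $0<t_{\min}\le t_{\max}$, there is $\varepsilon>0$ such that, for all $p\in\Sigma_\varepsilon$ and $t\in[t_{\min},t_{\max}]$, the geodesic segment from $p$ to $\PC(\exp_p(-t\grad f(p)))$ lies in $\{x_1>1,\ x_2<1\}$.
\end{lemma}

\begin{proof}
Suppose that the conclusion fails for $p^j=(x^j,s^j)\in\Sigma_{1/j}$ and $t_j\in[t_{\min},t_{\max}]$. Passing to a subsequence, let $t_j\to t>0$. The gradient step is $y^j=(x^j,s^j-t_j\nabla\psi(s^j))$. Write $z^j=(\tilde x^j,\tilde s^j):=\PC(y^j)$ and $d_j:=d(p^j,z^j)$.

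\emph{Step 1: locating the points.}
The point $s^*$ is the only minimizer of the coercive function $\psi$ on the half-plane $\ip{\nu}{s-s^*}\ge0$, so $s^j\to s^*$. By \eqref{eq:flow}, $W(x_1^j+1)\le\phi(x^j)\to0$, so $x^j_1\to\infty$. The segment from $p^j$ to $z^j$ is a product geodesic, and $\ip{\nu}{\tilde s^j-s^*}\ge0$. Hence \eqref{eq:vd} gives
\[
d_j^2/t_j\le\ip{\nabla\psi(s^j)}{s^j-\tilde s^j}\le\ip{\nu}{s^j-s^*}+|\nabla\psi(s^j)-\nu|\,d_j,
\]
and therefore $d_j\to0$.

The hyperbolic segment $\Gamma_j$ from $x^j$ to $\tilde x^j$ starts below height $1$ and has length at most $d_j$, so its Euclidean length tends to zero. It leaves $\{x_1>1,\ x_2<1\}$ by assumption. Since $x_1^j\to\infty$, for large $j$ it must reach the height $x_2=1$. Consequently
\begin{equation}\label{eq:where}
\tilde x^j\ne x^j,\qquad x_2^j\to1,\qquad\tilde x_2^j\to1,\qquad\tilde x_1^j\to\infty.
\end{equation}

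\emph{Step 2: the projecting geodesic.}
Let $\gamma_j(\tau)=(x(\tau),s(\tau))$, $\tau\in[0,1]$, be the geodesic from $z^j$ to $y^j$. After translation by $-x_1^j$, its endpoints converge to $((0,1),s^*)$ and $((0,1),s^*-t\nu)$. The translated geodesics thus converge in $C^1$ to $\tau\mapsto((0,1),s^*-\tau t\nu)$.

The inverse of the $x$-block of $g$ is $x_2^2G(s)$, where
\[
G:=\frac12\begin{pmatrix}e^{-4u}+e^{-2u}&e^{-4u}-e^{-2u}\\ e^{-4u}-e^{-2u}&e^{-4u}+e^{-2u}\end{pmatrix},\qquad 0\prec G\preceq I.
\]
Let $\pi_j(\tau)\in\R^2$ be the momentum conjugate to $x$ along $\gamma_j$. Hamilton's equations for geodesics give
\begin{equation}\label{eq:ham}
\dot x=x_2^2\,G(s)\pi_j,\qquad\dot\pi_j=\bigl(0,\,-x_2\ip{G(s)\pi_j}{\pi_j}\bigr).
\end{equation}
Put $\mu_j:=\max_\tau|\pi_j(\tau)|$. Then $\mu_j>0$ by \eqref{eq:where}, and $\mu_j\to0$ by the $C^1$ convergence. The second equation gives $\pi_j(\tau)=\pi_j(0)+O(\mu_j^2)$ uniformly in $\tau$. In particular, $|\pi_j(0)|/\mu_j\to1$.

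All points $(x,\tilde s^j)$ with $\phi(x)\le\phi(\tilde x^j)$ lie in $C$. So $\tilde x^j$ minimizes $x\mapsto\frac12d^2((x,\tilde s^j),y^j)$ under this constraint. The Euclidean gradient of this function at $\tilde x^j$ is $-\pi_j(0)$, and $\nabla\phi(\tilde x^j)\ne0$ for large $j$. By the multiplier rule, $\pi_j(0)$ is a nonnegative multiple of $\nabla\phi(\tilde x^j)$. Now \eqref{eq:dir} and \eqref{eq:where} show that $\pi_j(\tau)/\mu_j\to(-1,0)$ uniformly.

\emph{Step 3: the deflection.}
The curve $x(\tau)$ runs from $\tilde x^j$ to $x^j$. Integrating the first equation in \eqref{eq:ham}, we obtain
\[
\frac{\tilde x^j-x^j}{\mu_j}\to\zeta:=\int_0^1G(s^*-\tau t\nu)\begin{pmatrix}1\\0\end{pmatrix}d\tau.
\]
For every $r>0$ the point $s^*-r\nu=(1-r,1-r/2)$ lies outside $Y$, so $u$ is positive there. Hence
\[
\zeta_2=\frac12\int_0^1\bigl(e^{-4u}-e^{-2u}\bigr)(s^*-\tau t\nu)\,d\tau<0.
\]
Parametrize $\Gamma_j$ as a geodesic on $[0,1]$. Its Euclidean velocity is $O(\mu_j)$, so the geodesic equation bounds its acceleration by $O(\mu_j^2)$. Its velocity is therefore $\tilde x^j-x^j+O(\mu_j^2)=\mu_j(\zeta+o(1))$, uniformly. For large $j$ the height $x_2$ thus decreases along $\Gamma_j$ from its initial value $x_2^j<1$. This contradicts Step~1.
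\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:escape}]
Lemmas~\ref{le:mfd} and~\ref{le:prob} give the stated properties of $\M$, $f$ and $C$. Take $\varepsilon$ from Lemma~\ref{le:inv} and $p_0$ in the interior of $\Sigma_\varepsilon$. Each $p_{k+1}$ lies on the segment from $p_k$ to $z_k$ and satisfies $f(p_{k+1})\le f(p_k)$. Hence all iterates $p_k=(x^k,s^k)$ lie in $\Sigma_\varepsilon$.

The closure of $\Sigma_\varepsilon$ is disjoint from $\Omega^*$, so it contains no stationary point. The run is therefore infinite, and under (A3) it has no accumulation point, by Theorem~\ref{th:stat}. The sequence $\{s^k\}$ is bounded, and the sets $\{x\in\mathbb H:x_1\ge1,\ x_2\le1,\ x_1\le Rx_2\}$ are compact. It follows that $x_1^k/x_2^k\to\infty$. Since $g$ dominates the product metric,
\[
d(p_k,\Omega^*)\ge d_{\mathbb H}\bigl(x^k,\{x_1\le0\}\bigr)=\operatorname{arcsinh}(x_1^k/x_2^k)\to\infty.
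\]
The last assertion of the theorem follows from Remark~\ref{rk:const}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For convex problems on a Hadamard manifold and nonsummable trial stepsizes, the projected gradient method fails to converge to a minimizer only by escaping to infinity. When minimizers exist, a bounded solution set or constant curvature excludes escape. Bounded curvature, a Lipschitz gradient and small stepsizes together do not.

Our length estimate depends on the dimension, and the $o(1/N)$ rates are asymptotic statements about each run. We have not determined whether escape is possible on symmetric spaces, such as the positive definite matrices, for objectives that are convex on the whole manifold. We also leave open whether Theorem~\ref{th:main} holds for quasiconvex objectives at accumulation points with zero gradient.

\end{document}
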